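# Limits on Attaining the Chernoff Information in Classification with Training Sequences: Dimension Bounds and a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test sequence of length $n$ must be assigned to one of two unknown memoryless sources on a finite alphabet, given $\alpha n$ training symbols from each. Saito and Matsushima stated that the Bayes rule obeys the Chernoff bound for known sources at every regular pair of parameters. This statement fails, and we ask on how large a set of pairs *any* single rule can match known sources. We consider smooth regular models of dimensions $d_1$ and $d_2$, near a pair of distinct sources where the Chernoff information has nonzero gradient.

i) For the almost sure Chernoff bound, with the error computed under the true sources, the largest Hausdorff dimension is exactly $d_1+d_2-1$.

ii) For the exponent of the average error, it is $d_1+d_2-1-\Theta(\alpha^{-1/2})$ as $\alpha\to\infty$, under a non-integrability condition.

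iii) Unrestricted positive sources on $d+1\ge3$ letters satisfy this condition and have an explicit threshold $\alpha_c$. Below it, the dimension in ii) equals $d$, as it does without training. Above it, the dimension exceeds $d$, although no smooth family of pairs realizes the gain.

## I. Introduction

### A. Problem Setup

Let $\mathcal A$ be a finite alphabet. Two models $\{P_\theta:\theta\in\Theta\}$ and $\{P_\xi:\xi\in\Xi\}$ are given, with $\Theta\subset\mathbb R^{d_1}$ and $\Xi\subset\mathbb R^{d_2}$ open. We write
$$\omega=(\theta,\xi),\qquad P=P_\theta,\qquad Q=P_\xi,\qquad m=d_1+d_2 .$$
The training data $\mathcal D=\{\boldsymbol y_1,\boldsymbol y_2\}$ are the first $N=\lceil\alpha n\rceil$ symbols of independent i.i.d. sequences from $P$ and $Q$. An independent test sequence $\boldsymbol x$ has law $P^n$ or $Q^n$.

If $\omega$ is known, the best error exponent is the Chernoff information
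$$C=C(\omega)=\max_{0\le s\le1}\Big[-\ln\sum_aP(a)^sQ(a)^{1-s}\Big].$$
Our question is the following.

*How large can the set of pairs $\omega$ be at which one rule, given only $\mathcal D$ and $\boldsymbol x$, performs as if $\omega$ were known?*

### B. Related Work

Gutman [2] studied this classification problem under an asymmetric criterion, and Zhou, Tan and Motani [3] gave a second-order analysis. Merhav and Ziv [4] studied the first-order term in a Bayesian setting. Saito and Matsushima [1] used the codeword length of the Bayes code to state finer bounds with leading term $nC$.

Feder and Merhav [5] asked which fraction of the optimal exponent is attainable at all parameters. Levitan and Merhav [6] gave conditions for universal tests under parameter-dependent exponent constraints. Our Lemma 2 is an instance of their method. For the Neyman–Pearson problem with one source known, Boroumand and Guillén i Fàbregas [7] recovered the optimal exponents and prefactor orders once $\alpha$ exceeds a finite value. We know of no earlier result on the dimension of the set where the Chernoff information is attained.

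Our geometric tools concern tangency sets. In the Heisenberg group, Balogh [8] showed that the characteristic set of a $C^{1,1}$ hypersurface has less than full dimension, and that the gap can be arbitrarily small. Alberti, Massaccesi and Merlo [9] extended the construction to general plane fields. Our Cantor sets follow these works. We need the order of the gap, and prove it in Appendix B. Bounding a dimension by the signature of a quadratic form is an idea from optimal transport [10].

### C. Contribution

The bound in [1, Theorem 1] is false as stated (Remark 1). We show how much of it another rule can recover, under the regularity assumptions of Condition 1.

- The bound, computed under the true sources, can hold on a set of dimension $m-1$ and on no set of larger dimension (Theorem 1).
- Suppose that we require either the Chernoff exponent for the average error, or a conditional error within a factor two of the optimum with probability $3/4$. In non-integrable models the dimension then drops by a further amount of order $\alpha^{-1/2}$ (Theorem 2).
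- For unrestricted sources on at least three letters, we find the training ratio at which training starts to increase the dimension under the average criterion (Theorem 3).

The results are local in $\omega$. We do not match the constants in Theorem 2 or decide the case $\alpha=\alpha_c$.

### D. Organization

Section II defines the error criteria, and Section III collects three lemmas. Section IV proves the theorems. Section V evaluates the threshold for a concrete model.

## II. Formulation of Decision Rules and Error Criteria

Under $H_1$ the test sequence has law $P^n$, and under $H_2$ it has law $Q^n$. The hypotheses have prior probabilities $\pi_1,\pi_2>0$. For every $n$ and $\mathcal D$, a rule $\Lambda$ splits $\mathcal A^n$ into acceptance regions $\Lambda_1(\mathcal D)$ and $\Lambda_2(\mathcal D)$. Put
$$P_\Lambda(e|\mathcal D,\omega)=\pi_1P^n(\Lambda_2(\mathcal D))+\pi_2Q^n(\Lambda_1(\mathcal D)),$$
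and let $P_\Lambda(e|\omega)$ be its mean over $\mathcal D$. Both are at least
$$P_n^*(\omega)=\sum_{\boldsymbol x}\min\{\pi_1P^n(\boldsymbol x),\pi_2Q^n(\boldsymbol x)\}.$$

**Definition 1.** We associate three sets of pairs with $\Lambda$.

- $\omega\in S_{\rm as}(\Lambda)$ if $\liminf_n[-\ln P_\Lambda(e|\mathcal D,\omega)-nC]>-\infty$ almost surely.
- $\omega\in S_{\rm pr}(\Lambda)$ if, for all large $n$, $P_\Lambda(e|\mathcal D,\omega)\le2P_n^*(\omega)$ with probability at least $3/4$.
- $\omega\in S_{\rm av}(\Lambda)$ if $\liminf_n-\frac1n\ln P_\Lambda(e|\omega)\ge C$.

Fix a pair $\omega_0$. With $\dim$ denoting Hausdorff dimension, define
$$\Delta_\bullet(\alpha)=\lim_{r\downarrow0}\ \sup_\Lambda\ \dim\big(S_\bullet(\Lambda)\cap B(\omega_0,r)\big),\qquad\bullet\in\{{\rm as},{\rm pr},{\rm av}\}.$$

**Remark 1.** The quantity $P_{\Lambda^*}(e|\mathcal D)$ in [1] is the Bayes error between the two posterior predictive distributions. Theorem 1 there asserts that $-\ln P_{\Lambda^*}(e|\mathcal D)\ge nC-O(1)$ almost surely.

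Take Case 2 of [1], namely Bernoulli parameters $0.3$ and $0.7$ with $\alpha=2$, and use uniform priors. The first predictive distribution is
$$\int P_\theta^n(\boldsymbol x)P_\theta^N(\boldsymbol y_1)\,\mathrm d\theta\Big/\int P_\theta^N(\boldsymbol y_1)\,\mathrm d\theta .$$
Restrict the numerator to $|\theta-11/30|\le1/n$, and bound the denominator by the maximum likelihood. Almost surely, the sequences with $\lfloor n/2\rfloor$ ones receive mass at least $e^{-nE_0-o(n)}$, where
$$E_0=D(\tfrac12\|\tfrac{11}{30})+2D(\tfrac3{10}\|\tfrac{11}{30})\approx0.0566 .$$
The same holds for the second predictive distribution, and both are uniform on these sequences. The exponent is therefore at most $E_0$, whereas $C\approx0.0872$.

The faulty step in [1] replaces each predictive distribution by a constant multiple of the true one. The set $S_{\rm as}$ describes the asserted bound when the true distributions are used from the start.

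## III. Preliminary: The Tilted Distribution

**Condition 1.**

1. The probabilities $P_\theta(a)$ and $P_\xi(a)$ are positive and $C^\infty$ in the parameters.
2. Both Fisher information matrices are nonsingular at $\omega_0$.
3. At $\omega_0$ we have $P\ne Q$ and $\nabla C\ne0$.

We assume this condition throughout. Write $T[g]=\sum_aT(a)g(a)$. Let $\lambda\in(0,1)$ be the maximizer in the definition of $C$, and put
$$\bar\lambda=1-\lambda,\qquad f=\ln(P/Q),\qquad R=e^CP^\lambda Q^{\bar\lambda}.$$
These quantities are smooth near $\omega_0$. The function $R$ is a distribution, and
$$R[f]=0,\qquad P=Re^{\bar\lambda f-C},\qquad Q=Re^{-\lambda f-C}.\tag{1}$$

Primes refer to a second pair $\omega'$. Define
$$\delta=|\omega'-\omega|,\qquad h=R[f'],\qquad\eta=\sum_aR(a)\,\mathrm df(a).$$
The number $h$ measures how far the decision boundary for $\omega'$ is from passing through $R$. Its linear part is the 1-form $\eta$:
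$$h=\eta_\omega(\omega'-\omega)+O(\delta^2).\tag{2}$$
Differentiating $C$ gives
$$\mathrm dC=-\lambda R[\mathrm d\ln P]-\bar\lambda R[\mathrm d\ln Q].\tag{3}$$
Hence $\eta=-\lambda^{-1}\mathrm d_\theta C+\bar\lambda^{-1}\mathrm d_\xi C$, which is nonzero at $\omega_0$.

Fix a sufficiently small closed ball $U$ about $\omega_0$. In particular, $\omega\mapsto(P,Q)$ is bi-Lipschitz on $U$. The letters $c,K$ denote positive constants that may change from line to line. Unless stated otherwise, $U$, $c$ and $K$ do not depend on $n$, $\alpha$, $\Lambda$ or the points of $U$.

**Lemma 1.** The following hold for $n\ge K$ and $\omega,\omega'\in U$.

(a) $cn^{-1/2}e^{-nC}\le P_n^*(\omega)\le Kn^{-1/2}e^{-nC}$.

(b) The test that is optimal for $\omega'$ has, under $\omega$, error at most
$$P_n^*(\omega)\Big[1+K\big(e^{Kn(|h|+\delta^2)}-1\big)^{1/2}\Big].$$

(c) If $\delta\le n^{-1/2}$, then for every $\Lambda$ and $\mathcal D$,
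$$e^{nC}P_\Lambda(e|\mathcal D,\omega)+e^{nC'}P_\Lambda(e|\mathcal D,\omega')\ge cn^{-1/2}e^{cn|h|}.$$

Part (a) is classical. All three parts are proved in Appendix A.

For a triple of distributions $\mathbf T=(T,T_1,T_2)$, put
$$\begin{aligned}
I_1(\mathbf T,\omega)&=D(T\|P)+\alpha D(T_1\|P)+\alpha D(T_2\|Q)-C,\\
I_2(\mathbf T,\omega)&=D(T\|Q)+\alpha D(T_1\|P)+\alpha D(T_2\|Q)-C,\\
G(\omega,\omega')&=\min_{\mathbf T}\max\{I_1(\mathbf T,\omega),I_2(\mathbf T,\omega')\}.
\end{aligned}$$

**Lemma 2.** A set $E$ is contained in $S_{\rm av}(\Lambda)$ for some $\Lambda$ if and only if $G\ge0$ on $E\times E$.

*Proof.* Under $(\omega,H_i)$, the types of $(\boldsymbol x,\boldsymbol y_1,\boldsymbol y_2)$ equal a given triple of types $\mathbf T$ with probability $e^{-n(I_i(\mathbf T,\omega)+C)+O(\ln n)}$. The law is uniform on this type class.

Suppose that $G(\omega,\omega')<0$, and take types converging to a minimizer. Any rule assigns at least half of the class to one hypothesis. It therefore misses the exponent at $\omega$ or at $\omega'$.

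Conversely, suppose that $G\ge0$ on $E\times E$. Accept $H_1$ exactly when $I_1(\mathbf T,\omega)<0$ for some $\omega\in E$. For each $\omega\in E$, an error under $H_i$ then forces $I_i(\mathbf T,\omega)\ge0$. Summing over the polynomially many types proves the claim. ∎

**Lemma 3.** Let $E\subset U$.

(a) If $|h|=o(\delta)$ uniformly on $E\times E$ as $\delta\to0$, then $\dim E\le m-1$.

(b) Suppose that $\eta\wedge\mathrm d\eta\ne0$ at $\omega_0$, and let $L\ge1$. If $|h|\le L\delta^2$ for all sufficiently close pairs in $E$, then $\dim E\le m-1-c/\sqrt L$.

(c) For $0<\epsilon\le1/2$, every neighborhood of $\omega_0$ contains a compact set of dimension at least $m-1-K\epsilon$ on which $|h|\le K\epsilon^{-2}\delta^2$.

(d) Every neighborhood of $\omega_0$ contains a compact set of dimension $m-1$ on which $|h|\le K\delta^2\sqrt{\ln(1/\delta)}$.

The constants do not depend on $E$, $L$ or $\epsilon$. The proof is in Appendix B.

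## IV. Upper and Lower Bounds on $\Delta_\bullet(\alpha)$

We begin with the criterion closest to [1].

**Theorem 1.** Under Condition 1, $\Delta_{\rm as}(\alpha)=m-1$ for every $\alpha>0$. Moreover, every neighborhood of $\omega_0$ contains a compact set of dimension $m-1$ at each point of which one and the same rule satisfies
$$-\ln P_\Lambda(e|\mathcal D,\omega)=nC+\big(\tfrac12+o(1)\big)\ln n\quad\text{almost surely.}\tag{4}$$

*Proof.* **Upper bound.** Fix $\Lambda$, an integer $n_1$ and numbers $\beta_n\ge1$. Let $E$ consist of those $\omega\in U$ for which
$$\mathbb P_\omega\big[P_\Lambda(e|\mathcal D,\omega)\le\beta_nn^{-1/2}e^{-nC}\big]\ge3/4\quad\text{for all }n\ge n_1.\tag{5}$$
For distinct and sufficiently close $\omega,\omega'\in E$, take $n=\lfloor c_0/((1+\alpha)\delta^2)\rfloor$, where $c_0\le1$ is a small constant.

The relative entropy between the two laws of $\mathcal D$ is at most $KN\delta^2\le Kc_0$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence some $\mathcal D$ belongs to the event in (5) for both pairs. Lemma 1(c) gives
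$$|h|\le K(1+\alpha)\delta^2\ln(K\beta_n).\tag{6}$$

For $\beta_n=n$, the right-hand side is $o(\delta)$, so $\dim E\le m-1$ by Lemma 3(a). The union of these sets over $n_1$ contains $S_{\rm as}(\Lambda)\cap U$.

**Lower bound.** Given a compact $E\subset U$, let $\hat\omega\in E$ be a point whose two distributions are nearest to the training types $(T_1,T_2)$. Use the test that is optimal for $\hat\omega$. If $\omega\in E$, the triangle inequality gives
$$\hat\delta:=|\hat\omega-\omega|\le K(|T_1-P|+|T_2-Q|).\tag{7}$$
By the law of the iterated logarithm, $n\hat\delta^2=O(\ln\ln n)$ almost surely.

Take $E$ from Lemma 3(d). With $\omega'=\hat\omega$, we get
$$n(|h|+\hat\delta^2)=O(\sqrt{\ln n}\,\ln\ln n)=o(\ln n).$$
Lemma 1(a) and (b) now yield (4). ∎

The first criterion ignores atypical training data, and allows an error $\sqrt n$ times the optimum. Removing either allowance makes the answer depend on $\alpha$.

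**Theorem 2.** Assume Condition 1, and suppose that $\eta\wedge\mathrm d\eta\ne0$ at $\omega_0$. Then, for $\bullet\in\{{\rm pr},{\rm av}\}$ and all $\alpha>0$,
$$m-1-\frac K{\sqrt\alpha}\ \le\ \Delta_\bullet(\alpha)\ \le\ m-1-\frac c{\sqrt{1+\alpha}}.$$

*Proof.* **Upper bound.** For $S_{\rm pr}$, Lemma 1(a) lets us use (6) with $\beta_n=K$. Apply Lemma 3(b) with $L=K(1+\alpha)$, and take the union over $n_1$.

Now let $\omega,\omega'\in S_{\rm av}(\Lambda)\cap U$, and put $\mathbf T=(R,P,Q)$. By (1), $I_1(\mathbf T,\omega)=I_2(\mathbf T,\omega)=0$. By convexity, moving the first component slightly toward $Q$ makes $I_2(\cdot,\omega)$ negative. Since $G(\omega',\omega)\ge0$, it follows that $I_1(\mathbf T,\omega')\ge0$. Similarly, $I_2(\mathbf T,\omega')\ge0$. By (1), these two inequalities read
$$\max\{\bar\lambda'h,-\lambda'h\}\le D(R\|R')+\alpha D(P\|P')+\alpha D(Q\|Q').$$
Thus
$$|h|\le K(1+\alpha)\delta^2,\tag{8}$$
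and Lemma 3(b) applies again.

**Lower bound.** Use the rule from Theorem 1 with the set $E$ of Lemma 3(c). For $\omega\in E$, (7) and Hoeffding's inequality give $\mathbb E\,e^{c_1N\hat\delta^2}\le2$ for a constant $c_1>0$.

The exponent in Lemma 1(b) is at most $\nu c_1N\hat\delta^2$, where $\nu=K/(\epsilon^2\alpha)$. If $\nu\le1$, Jensen's inequality gives
$$P_\Lambda(e|\omega)\le\big[1+K(2^\nu-1)^{1/2}\big]P_n^*(\omega)\le\Big(1+\frac K{\epsilon\sqrt\alpha}\Big)P_n^*(\omega).\tag{9}$$
Choose $\epsilon=K_1/\sqrt\alpha$, with $K_1$ so large that $\nu\le1$ and the last factor is at most $5/4$. Then $E\subset S_{\rm av}(\Lambda)$. Markov's inequality, applied to $P_\Lambda(e|\mathcal D,\omega)-P_n^*(\omega)\ge0$, also gives $E\subset S_{\rm pr}(\Lambda)$.

This choice requires $\alpha\ge4K_1^2$. For smaller $\alpha$, the lower bound is trivial after enlarging $K$. ∎

**Remark 2.** Increasing $K_1$ brings the factor in (9) as close to one as desired. Thus requiring an average error within one percent of $P_n^*$ costs the same order of dimension as requiring only the correct exponent.

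We next consider *unrestricted sources*: $|\mathcal A|=d+1$, and both models consist of all positive distributions, so that $m=2d$. At $\omega_0$, let $\Pi$ be the orthogonal projection of $L^2(R)$ onto $\{1,f\}^\perp$. On the $(2d-1)$-dimensional space
$$W=\{(\varphi,\psi)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}:R[\varphi]=R[\psi]=0,\ P[\varphi]=Q[\psi]\},$$
consider the quadratic forms
$$b=R[(\Pi\varphi)(\Pi\psi)],\qquad J=\operatorname{Var}_P\varphi+\operatorname{Var}_Q\psi .$$
The form $J$ is positive definite. Let $\gamma_1\le\dots\le\gamma_{2d-1}$ be the eigenvalues of $b$ relative to $J$.

Since $P[f]>0$, the map $(\varphi,\psi)\mapsto(\Pi\varphi,\Pi\psi)$ takes $W$ onto $\{1,f\}^\perp\times\{1,f\}^\perp$. Hence $b$ has $d-1$ negative eigenvalues, $d-1$ positive ones, and one zero. For $d\ge2$, define
$$\alpha_c=-\gamma_{d-1}>0 .$$

**Theorem 3.** Consider unrestricted sources with $d\ge2$, and any $\omega_0$ with $P\ne Q$. The assumptions of Theorems 1 and 2 hold. Furthermore,
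$$\Delta_{\rm av}(\alpha)=d\quad(0<\alpha<\alpha_c),\qquad d<\Delta_{\rm av}(\alpha)<2d-1\quad(\alpha>\alpha_c).$$
Dimension $d$ is attained by a rule that ignores the training data.

*Proof.* Constants in this proof may depend on $\alpha$.

**Coordinates.** The map $(P,Q)\mapsto(R,f)$ is a diffeomorphism from $\{P\ne Q\}$ onto $\{R>0,\ R[f]=0,\ f\ne0\}$. Its inverse is (1), where $\lambda$ and $C$ are determined by $R[e^{\bar\lambda f}]=R[e^{-\lambda f}]=e^C$. This equation has a unique, simple root $\lambda\in(0,1)$, by monotonicity of the two sides.

Let $(R_0,f_0)$ correspond to $\omega_0$. Choose affine coordinates $r_1,\dots,r_d$ on the simplex that vanish at $R_0$ and satisfy $r_d(T)=-T[f_0]$. Define $p\in\mathbb R^d$ by
$$-T[f]=p\cdot(r(T)-r(R))\quad\text{for all distributions }T.$$
Then $(r(R),p)$ are coordinates for $\omega$, with $p=(0,\dots,0,1)$ at $\omega_0$. Differentiating $R[f]=0$ gives $\eta=p\cdot\mathrm dr$.

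Put $w_i=p_i/p_d$ for $i<d$, and set
$$z=(r_1,\dots,r_{d-1},w_1,\dots,w_{d-1},p_d-1),\qquad t=r_d+\tfrac12\sum_{i<d}r_iw_i .$$
In the chart $(z,t)$ we have $\omega_0=0$ and
$$\eta=p_d\big(\mathrm dt-\tfrac12\sigma(z,\mathrm dz)\big),\qquad\sigma(z,z')=\sum_{i<d}(r_iw_i'-w_ir_i').\tag{10}$$
So $\eta\ne0$ and $\eta\wedge\mathrm d\eta\ne0$. Theorems 1 and 2 apply, and in particular $\Delta_{\rm av}(\alpha)<2d-1$.

The $d$-dimensional manifold $M=\{w=0,\ t=0\}$ consists of pairs with $f=p_df_0$. The fixed test $\sum_jf_0(x_j)\ge0$ is a likelihood ratio test with threshold zero at each of them. Hence $\Delta_{\rm av}(\alpha)\ge d$.

**Expansion of $G$.** Represent a tangent vector by
$$(\varphi,\psi)=\big(\mathrm d\ln(e^CP),\ \mathrm d\ln(e^CQ)\big).$$
This representation is injective. It satisfies $P[\varphi]=Q[\psi]=\mathrm dC$, and (3) gives $R[\lambda\varphi+\bar\lambda\psi]=0$. Also $\eta=R[\varphi-\psi]$. By counting dimensions, $\ker\eta_{\omega_0}=\{t=0\}$ is identified with $W$.

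Let $\bar\omega=(\omega+\omega')/2$ and $v=\omega'-\omega$, computed in the chart. Appendix C shows that, near $\omega_0$,
$$\frac{G(\omega,\omega')}{(\lambda\bar\lambda)(\bar\omega)}=\eta_{\bar\omega}(v)+\tfrac12q_{\bar\omega}(v)+O(|v|^3).\tag{11}$$
Here $q_{\bar\omega}$ is a quadratic form that depends continuously on $\bar\omega$. The restriction of $q_{\omega_0}$ to $W$ is $q:=b+\alpha J$.

**The case $\alpha<\alpha_c$.** The form $q$ is negative definite on a subspace $V_-\subset W$ of dimension $d-1$. Let $\mathsf p$ be the linear map that drops $t$ and then projects $W$ onto $W/V_-\cong\mathbb R^d$.

We claim that, in some neighborhood of $\omega_0$, the inequalities $G(\omega,\omega')\ge0$ and $G(\omega',\omega)\ge0$ imply $|\mathsf pv|\ge c|v|$. Otherwise there are such pairs tending to $\omega_0$ with $v/|v|\to v_*$ and $\mathsf pv_*=0$. Applying (11) in both orders gives
$$|\eta_{\bar\omega}(v)|\le\tfrac12q_{\bar\omega}(v)+O(|v|^3).$$
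Dividing by $|v|$ shows that $v_*\in W$, and hence $v_*\in V_-$. Dividing by $|v|^2$ shows that $q(v_*)\ge0$, a contradiction.

By Lemma 2, $\mathsf p$ is therefore bi-Lipschitz on the part of any $S_{\rm av}(\Lambda)$ in this neighborhood. Thus $\Delta_{\rm av}(\alpha)\le d$.

**The case $\alpha>\alpha_c$.** Let $V_0\subset W$ be the tangent space of $M$. On $V_0$, the function $\varphi-\psi=\mathrm df$ is a multiple of $f_0$. Hence $b=R[(\Pi\varphi)^2]\ge0$, and $q$ is positive definite on $V_0$.

Now $q$ has at least $d+1$ positive eigenvalues. So there is a vector $v_2$ that is $q$-orthogonal to $V_0$ and has $q(v_2)>0$. Then $q$ is positive definite on $V=V_0\oplus\mathbb Rv_2$.

The form $\sigma$ vanishes on $V_0\times V_0$. The functional $\sigma(\cdot,v_2)$ is nonzero on $V_0$, because $v_2$ has a nonzero $w$-component. Let $V_1\subset V_0$ be its kernel, and choose $v_1\in V_0$ with $\sigma(v_1,v_2)=1$. Writing $z\in V$ as $z_1+\zeta_1v_1+\zeta_2v_2$ with $z_1\in V_1$, we obtain $\sigma(z,z')=\det(\zeta,\zeta')$.

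For any $\epsilon>0$, Appendix D constructs a compact set $\Gamma\subset\mathbb R^2$ with $\dim\Gamma>1$, and a Lipschitz function $\tau$ on $\Gamma$, such that
$$\big|\tau(\zeta')-\tau(\zeta)-\tfrac12\det(\zeta,\zeta')\big|\le\epsilon|\zeta'-\zeta|^2.\tag{12}$$
For $\kappa>0$, put
$$E=\big\{\big(\kappa(z_1+\zeta_1v_1+\zeta_2v_2),\ \kappa^2\tau(\zeta)\big):z_1\in V_1,\ |z_1|\le1,\ \zeta\in\Gamma\big\}.$$

Take two points of $E$, with $\kappa$ small. By (10) and (12),
$$|\eta_{\bar\omega}(v)|=p_d(\bar\omega)\,\big|t'-t-\tfrac12\sigma(z,z')\big|\le K\epsilon|v|^2 .$$
Also $z'-z\in V$ and $|t'-t|=O(\kappa)|z'-z|$, so $q_{\bar\omega}(v)\ge c|v|^2$. Here $c$ and $K$ do not depend on $\epsilon$.

Choose first $\epsilon$ and then $\kappa$ small. By (11), $G\ge0$ on $E\times E$, so Lemma 2 provides a rule with $E\subset S_{\rm av}(\Lambda)$. Finally, $E$ projects onto a linear copy of the product of $\Gamma$ and a $(d-1)$-ball. Thus $\dim E\ge d-1+\dim\Gamma>d$. This bound does not depend on $\kappa$, and $E$ shrinks to $\omega_0$ as $\kappa\to0$. ∎

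**Remark 3.** For unrestricted sources, no smooth family realizes the gain above $\alpha_c$. By (8), $\eta$ vanishes on every $C^2$ submanifold of $\{P\ne Q\}$ that is contained in $S_{\rm av}(\Lambda)$. So does the symplectic form $\mathrm d\eta=\sum_i\mathrm dp_i\wedge\mathrm dr_i$. Such a submanifold therefore has dimension at most $d$, however large $\alpha$ is.

## V. Numerical Calculation

Both examples in [1] are Bernoulli pairs on the line $\theta+\xi=1$. A majority vote attains the Chernoff information along each half of this line without training. By (8) and Lemma 3(a), $\Delta_{\rm av}(\alpha)=1$ at these pairs for every $\alpha$. A third letter is needed to see the threshold.

We therefore take unrestricted ternary sources, and let $\omega_0$ be the pair
$$P=\big((1-u)^2,\ 2u(1-u),\ u^2\big),\qquad Q=\big(u^2,\ 2u(1-u),\ (1-u)^2\big),$$
where $0<u<1$ and $\mu:=1-2u\ne0$. Then $\lambda=1/2$, $R=(1,2,1)/4$ and $C=-\ln(1-\mu^2)$. The function $f$ is proportional to $(1,0,-1)$.

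Reversing the alphabet and exchanging $\varphi$ with $\psi$ preserves $W$, $b$ and $J$. The $(-1)$-eigenspace of this involution is the line spanned by
$$\varphi=(1-\mu,\,-1,\,1+\mu),\qquad\psi=-(1+\mu,\,-1,\,1-\mu).$$
This vector is therefore an eigenvector of $b$ relative to $J$. It has $b=-1$ and $J=(1-\mu^2)(2-\mu^2)$. Since there is only one negative eigenvalue,
$$\alpha_c=\frac1{(1-\mu^2)(2-\mu^2)}.$$

The table uses the training ratio $\alpha=2$ of [1].

| | $u$ | $C$ | $\alpha_c$ | $\Delta_{\rm as}(2)$ | $\Delta_{\rm av}(2)$ |
|---|---|---|---|---|---|
| Case 1 | 0.55 | 0.0101 | 0.5076 | 3 | strictly between 2 and 3 |
| Case 2 | 0.30 | 0.1744 | 0.6470 | 3 | strictly between 2 and 3 |
| Case 3 | 0.10 | 1.0217 | 2.0425 | 3 | 2 |

As the two sources merge, the critical training length tends to $n/2$. As they approach mutual singularity, $\alpha_c$ diverges.

## Appendix A: Proof of Lemma 1

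Put $F(\boldsymbol x)=\sum_jf(x_j)$, and let $T_{\boldsymbol x}$ be the type of $\boldsymbol x$. We use two facts about sampling from $R$.

First, by the Berry–Esseen theorem, a sum of $k$ terms $f(x_j)$ lies in any given interval of length $y$ with probability at most $K(1+y)/\sqrt k$.

Second, for $|u|\le\sqrt n$, the set
$$B_u=\{\boldsymbol x:|F(\boldsymbol x)-u|\le K,\ |T_{\boldsymbol x}-R|\le K/\sqrt n\}$$
satisfies $R^n(B_u)\ge c/\sqrt n$. To see this, fix two letters whose $f$-values differ throughout $U$. Choose the count of every other letter within $\sqrt n$ of its mean. Split the remaining symbols between the two fixed letters so that $|F-u|\le K$. Since $R[f]=0$, these two counts lie within $K\sqrt n$ of their means. We obtain at least $n^{(|\mathcal A|-2)/2}$ types. By Stirling's formula, each has probability at least $cn^{-(|\mathcal A|-1)/2}$.

**(a)** By (1), $\min\{P^n,Q^n\}\le e^{-nC}R^ne^{-c|F|}$. Summing the first fact over unit intervals gives the upper bound. Restricting the sum defining $P_n^*$ to $B_0$ gives the lower bound.

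**(b)** Put $Z=F+\ln(\pi_1/\pi_2)$ and $Y=F'-F$. The two tests can disagree only where $|Z|\le|Y|$. By (1),
$$|\pi_1P^n-\pi_2Q^n|\le e^{-nC}R^n(e^{|Z|}-1).$$
Write $Y=Y_1+Y_2$ by splitting the sequence into two halves. The excess error is at most
$$e^{-nC}\sum_{i=1}^2\mathbb E_R\big[(e^{2|Y_i|}-1)\mathbf 1\{|Z|\le2|Y_i|\}\big].$$
Condition on half $i$, and apply the first fact to the other half. Since $(1+y)(e^{2y}-1)\le e^{3y}-1$, the excess error is at most
$$Kn^{-1/2}e^{-nC}\sum_i\mathbb E_R[e^{3|Y_i|}-1].$$
The terms of $Y_i$ have mean $h$ and are bounded by $K\delta$. Hoeffding's lemma gives
$$\big(\mathbb E_R[e^{3|Y_i|}-1]\big)^2\le\mathbb E_R[e^{6Y_i}+e^{-6Y_i}-2]\le2\big(e^{Kn(|h|+\delta^2)}-1\big).$$
Together with (a), this proves (b).

**(c)** Assume $h\ge0$; the other case follows by exchanging the hypotheses. Put $u=\min\{nh/2,\sqrt n\}$. Since $nh\le Kn\delta\le K\sqrt n$, we have $u\ge cnh$. On $B_{-u}$,
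$$F'=F+nh+n(T_{\boldsymbol x}-R)[f'-f]\ge u-K$$
and
$$\ln\frac{R'^n(\boldsymbol x)}{R^n(\boldsymbol x)}=-nD(R\|R')+n(T_{\boldsymbol x}-R)[\ln(R'/R)]\ge-K.$$
By (1), both $e^{nC}Q^n(\boldsymbol x)$ and $e^{nC'}P'^n(\boldsymbol x)$ are then at least $ce^{cu}R^n(\boldsymbol x)$. Every $\boldsymbol x$ is an error either for $(\omega,H_2)$ or for $(\omega',H_1)$. Summing over $B_{-u}$ proves (c). ∎

## Appendix B: Proof of Lemma 3

Let $\ell=m-1$. After a rigid motion, we have $\omega=(z,t)\in\mathbb R^\ell\times\mathbb R$, $\omega_0=0$, and
$$\eta=g\,(\mathrm dt-A\cdot\mathrm dz),$$
where $g\ne0$ and $|A|\le1$ near $U$. By (2), the quantities $|h|$ and $|t'-t-A(\omega)\cdot(z'-z)|$ bound each other up to a constant factor and an additive term $K\delta^2$.

**(a)** On sufficiently small pieces of $E$, we have $|t'-t|\le2|z'-z|$. Each piece is a Lipschitz graph over a subset of $\mathbb R^\ell$.

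**(b)** By passing to closures of small pieces, we may assume that $E$ is the graph of a 2-Lipschitz function $t$ on a compact set $Z$. Then $\dim E=\dim Z$.

We use Whitney's extension theorem [11, Ch. VI, Theorem 4] in the following form. Suppose that $t$ and a vector field $\tilde A$ on $Z$ are bounded by $L'$, that $\tilde A$ is $L'$-Lipschitz, and that
$$|t(z')-t(z)-\tilde A(z)\cdot(z'-z)|\le L'|z'-z|^2.$$
Then there is $u\in C^1(\mathbb R^\ell)$ with $u=t$ and $\nabla u=\tilde A$ on $Z$, whose gradient is $K_\ell L'$-Lipschitz. We apply this with $\tilde A(z)=A(z,t(z))$ and $L'=KL$.

The condition $\eta\wedge\mathrm d\eta\ne0$ gives indices $i,j$ such that
$$\partial_iA_j-\partial_jA_i+A_i\partial_tA_j-A_j\partial_tA_i\ge c\quad\text{on }U.$$
Put $X(z)=A(z,u(z))$ and $\rho(z)=\operatorname{dist}(z,Z)$. The field $X$ is $C^1$ near $Z$. On $Z$, its derivative is bounded by $K$, and the last display equals $\partial_iX_j-\partial_jX_i$. So there is $r_0>0$, depending on $E$, such that
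$$\partial_iX_j-\partial_jX_i\ge c,\qquad|\nabla u-X|\le KL\rho\qquad\text{on }\{\rho\le r_0\}.$$

Let $0<w\le w_0:=r_0/(3\sqrt L)$, and suppose that $\rho(z)<w$. Let $\square_z$ be the square with corner $z$ and sides of length $w\sqrt L$ in the positive directions $i$ and $j$. It lies in $\{\rho\le r_0\}$. We claim that
$$\int_{\partial\square_z}\rho\,\mathbf 1\{\rho<2w\}\ge cw^2.\tag{13}$$

- If $\rho<2w$ on the whole boundary, Green's theorem gives
$$cLw^2\le\Big|\oint_{\partial\square_z}(X-\nabla u)\cdot\mathrm dz\Big|\le KL\int_{\partial\square_z}\rho .$$
- Otherwise the 1-Lipschitz function $\rho$ rises from below $w$ to $2w$ along the boundary. It then lies in $[w,2w)$ on a set of length at least $w$.

Both cases give (13).

Let $\mathcal V(w)$ be the volume of $\{\rho<w\}$. Integrate (13) over this set and use Fubini's theorem. The result is
$$\mathcal V(w)\le\frac Bw\int_{\{\rho<2w\}}\rho\,\mathrm dz,\qquad B=K\sqrt L\ge1.\tag{14}$$

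Put $s=1/(8B)$. For $0<y<w_0$, define
$$\rho_y=\max\{\rho,y\},\qquad I=\int_{\{\rho<2w_0\}}\rho_y^{-s}\,\mathrm dz<\infty .$$
Multiply (14) by $sw^{-1-s}$ and integrate over $y\le w\le w_0$. This gives
$$I-w_0^{-s}\mathcal V(2w_0)\le Bs\int_{\{\rho<2w_0\}}\rho\,(\rho_y/2)^{-1-s}\,\mathrm dz\le4BsI=I/2 .$$
Thus $I$ stays bounded as $y\to0$, and $\mathcal V(y)\le y^sI=O(y^s)$. Consequently $O(y^{s-\ell})$ balls of radius $2y$ cover $Z$. Hence $\dim Z\le\ell-s$.

**(c) and (d).** Take numbers $\epsilon_k\in(0,1/2]$. Start with a cube of small side $r_0$, centered at $0\in\mathbb R^\ell$. Replace each cube of generation $k$ by its $2^\ell$ corner cubes of side $r_{k+1}=r_k(1-\epsilon_k)/2$. Let $Z$ be the limit set.

Give equal mass to all cubes of a generation. A ball of radius at most $r_k$ then has mass at most $K2^{-\ell k}$. By the mass distribution principle [12],
$$\dim Z\ge\liminf_k\frac{\ell k\ln2}{\ln(1/r_{k+1})}.\tag{15}$$

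For $z\in Z$, let $z_k$ be the center of its cube of generation $k$. Define $\omega^{(k)}=(z_k,t_k)$ by
$$t_0=0,\qquad t_{k+1}=t_k+A(\omega^{(k)})\cdot(z_{k+1}-z_k).$$
Then $|\omega^{(j)}-\omega^{(k)}|\le Kr_k$ for $j\ge k$. The limits $\omega=(z,t)$ form a compact set $E$, which lies within $Kr_0$ of the origin and projects onto $Z$. Moreover,
$$|t-t_k-A(\omega^{(k)})\cdot(z-z_k)|\le\sum_{j\ge k}|A(\omega^{(j)})-A(\omega^{(k)})|\,|z_{j+1}-z_j|\le Kr_k^2 .$$

Suppose that the last cube containing both $z$ and $z'$ has generation $k$. Then $\epsilon_kr_k\le\delta\le Kr_k$. Subtract the last estimate for the two points, and replace $A(\omega^{(k)})$ by $A(\omega)$. This yields
$$|h|\le Kr_k^2\le K\epsilon_k^{-2}\delta^2 .$$

For (c), take $\epsilon_k=\epsilon$. Then (15) is at least $\ell-K\epsilon$.

For (d), take $\epsilon_k=\frac12(k+1)^{-1/4}$. Then (15) equals $\ell$. For small $r_0$ we have $\delta\le2^{-k-1}$, so $\epsilon_k^{-2}\le K\sqrt{\ln(1/\delta)}$. By (a), the dimension is exactly $\ell$. ∎

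## Appendix C: Proof of (11)

Write $\tilde P=e^CP$ and $\tilde Q=e^CQ$. Recall that
$$\min_T\big[sD(T\|P)+(1-s)D(T\|Q)\big]=-\ln\sum P^sQ^{1-s}.$$
Since $I_1$ and $I_2$ are convex in $\mathbf T$, the minimax theorem gives
$$G(\omega,\omega')=\max_{0\le s\le1}\Big[-\ln\sum\tilde P^s\tilde Q'^{1-s}-\alpha\ln\sum P^sP'^{1-s}-\alpha\ln\sum Q^sQ'^{1-s}\Big].\tag{16}$$

When $\omega'=\omega$, the bracket is $-\ln R[e^{(s-\lambda)f}]$. Its maximum is zero, and is attained only at $s=\lambda$, nondegenerately. By the implicit function theorem, $G$ is smooth near $(\omega_0,\omega_0)$, and the maximizer is $\lambda+O(|v|)$.

On the diagonal, the derivative of $G$ in $\omega'$ is $-\bar\lambda R[\psi]=\lambda\bar\lambda\eta$. The derivative in $\omega$ is its negative. Taylor's formula in $v$, at fixed midpoint, gives (11) with some smoothly varying $q_{\bar\omega}$.

It remains to identify $q_{\omega_0}$ on $W$. Take $\omega=\omega_0$ and a small $v\in W$. Put $\varphi=\ln(\tilde P'/\tilde P)$ and $\psi=\ln(\tilde Q'/\tilde Q)$. These functions represent $v$ up to $O(|v|^2)$. In particular, they are $O(|v|)$ and their $R$-means are $O(|v|^2)$.

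For any two functions with these two properties, put $g=\lambda\varphi+\bar\lambda\psi$. A second-order cumulant expansion gives
$$\begin{aligned}
\Psi(\varphi,\psi)&:=\max_s\Big[-\ln R\big[e^{(s-\lambda)f+s\varphi+(1-s)\psi}\big]\Big]\\
&=-R[g]-\tfrac12\min_x\operatorname{Var}_R(g+xf)+O(|v|^3)\\
&=-R[g]-\tfrac12R[(\Pi g)^2]+O(|v|^3).
\end{aligned}$$
For our particular functions, $\Psi(\varphi,\psi)=0$ by the definition of $C'$.

For $s=\lambda+O(|v|)$, the last two terms in (16) add up to $\frac12\alpha\lambda\bar\lambda J+O(|v|^3)$. Therefore
$$\begin{aligned}
G(\omega,\omega')+G(\omega',\omega)&=\Psi(0,\psi)+\Psi(\varphi,0)-\Psi(\varphi,\psi)+\alpha\lambda\bar\lambda J+O(|v|^3)\\
&=\lambda\bar\lambda(b+\alpha J)+O(|v|^3).
\end{aligned}$$
By (11), the left-hand side is $\lambda\bar\lambda\,q_{\omega_0}(v)+O(|v|^3)$. Hence $q_{\omega_0}=b+\alpha J$ on $W$. ∎

## Appendix D: Proof of (12)

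We lift a Koch curve by its signed area, a familiar device in the Heisenberg group. Fix $0<\beta\le\pi/8$, and put $\varrho=1/(2\cos\beta)$. Then $1/4<\varrho^2<1/3$.

Start with an isosceles triangle with base of length one and base angles $\beta$. A triangle $(u,o,v)$ with apex $o$ has two similar children, $(u,o_1,o)$ and $(o,o_2,v)$, whose apexes lie on the base $uv$. The similarity ratio is $\varrho$. Distinct triangles of one generation meet only at base endpoints.

Let $\Gamma$ be the closure of the set of all vertices. It is self-similar and satisfies the open set condition. Hence [12, Theorem 9.3]
$$\dim\Gamma=\ln2/\ln(1/\varrho)>1 .$$

Write $[u,o,v]=\frac12\det(o-u,v-u)$ for signed area. For any function $\tau$, the quantity $a(u,v)=\tau(v)-\tau(u)-\frac12\det(u,v)$ satisfies
$$a(u,v)=a(u,o)+a(o,v)+[u,o,v]\tag{17}$$
for any three points.

We define $\tau$ on the vertices so that
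$$a(u,v)=[u,o,v]/(1+2\varrho^2)$$
for every triangle of the construction. First arrange this for the initial triangle. Given it for a parent, choose $\tau(o)$ so that it holds for the first child. Each child has signed area $-\varrho^2[u,o,v]$, so (17) gives it for the second child as well.

A triangle of generation $k$ has area $s_k=\frac14\varrho^{2k}\tan\beta$, and $|a|\le s_k$ on any two of its vertices. Let $u$ be one of its base endpoints, and let $\zeta$ be a vertex of a descendant. Follow the nested triangles down to $\zeta$, choosing a base endpoint of each. Two consecutive endpoints are vertices of one triangle containing $\zeta$. Repeated use of (17) therefore gives
$$|a(u,\zeta)|\le2\sum_{j\ge k}s_j\le3s_k .$$

If $\zeta\ne u$, apply this to the smallest such triangle that has base endpoint $u$ and contains $\zeta$. Then $\zeta$ lies in the child away from $u$, so $|\zeta-u|\ge\varrho^k/2$. Hence
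$$|a(u,\zeta)|\le3\tan\beta\,|\zeta-u|^2.\tag{18}$$

Now take distinct vertices $\zeta,\zeta'$, and let $o$ be the apex of the smallest triangle containing both. They lie in different children, so the angle $\zeta o\zeta'$ is at least $\pi-4\beta\ge\pi/2$. It follows that
$$|\zeta-o|^2+|\zeta'-o|^2\le|\zeta-\zeta'|^2,\qquad|[\zeta,o,\zeta']|\le\beta|\zeta-\zeta'|^2 .$$
By (17) and (18), $|a(\zeta,\zeta')|\le4\tan\beta\,|\zeta-\zeta'|^2$.

In particular, $\tau$ is Lipschitz, and it extends to $\Gamma$ with the same bound. Choosing $4\tan\beta\le\epsilon$ proves (12). ∎
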